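# Social learning under heterogeneous preferences: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main results of Ertner (2022) on an infinite population of two types who learn about two risky alternatives by observing one another. No behavioral rule always takes both types to their preferred alternatives, and only the rule that never switches is improving. The other two results concern, as in the original, the homogeneously dominant rules for extreme payoffs. If both types strictly prefer the same alternative and a positive share initially plays it, each of these rules makes the population converge to it. We obtain this, with a geometric rate, from a single inequality. Finally, the rules in this class that minimize maximum one-round regret are the mixtures of randomized proportional imitation and proportional reviewing.

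## Zusammenfassung

Wir geben einen kurzen Beweis der Hauptergebnisse von Ertner (2022) für eine unendliche Population mit zwei Typen und zwei Alternativen. Keine Regel führt stets beide Typen zu ihrer bevorzugten Alternative. Homogen dominante Regeln für extreme Auszahlungen erreichen dies mit geometrischer Rate, sofern beide Typen dieselbe Alternative strikt bevorzugen und ein positiver Anteil sie anfangs wählt. In dieser Klasse minimieren genau die Mischungen von ρ-PIR und PRR den maximalen Schaden einer Runde.

## 1 Introduction

In this paper we revisit Ertner (2022), who adds a second type of individual to the imitation model of Schlag (1998). In their example, diners choose between two restaurants on the basis of their own last meal and that of one stranger. With two types, the stranger's taste may differ from one's own, and the question is whether imitation still works.

Ertner's answer has three parts, and we prove all of them. First, no strictly improving rule exists. Second, the homogeneously dominant rules for extreme payoffs spread an alternative to the whole population if both types strictly prefer it and a positive share plays it. Third, within that class, maximum regret to the next round is minimized exactly by the mixtures of two particular rules. These are Proposition 1, Proposition 5 and the result of section 8 in the thesis.

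The convergence result has the longest proof there. It uses two lemmata, a classification of rest points, a study of the edges of the state space, a Lipschitz estimate and a limit result from Weibull (1997). We instead write the dynamics as a convex combination of three operations: keeping one's action, copying the observed action, and taking the better of the two. This gives

$$M^{t+1}\le(1-\delta z^t)\,M^t,$$

where $M^t$ is the larger of the two types' shares playing the worse alternative, $z^t$ is the population share playing the better one, and $\delta>0$ is a constant. Convergence, stability and the list of rest points all follow from this inequality, as does an explicit rate.

For the regret result, one upper bound and its equality case replace the successive maximization over seven parameters in appendix A.4 of the thesis. The non-existence result needs no calculation, and we obtain it for arbitrary behavioral rules.

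We now turn to related work and to the ideas we borrow. The only earlier proof of these results that we know is in Ertner (2022). From it we take the idea of tracking the type that lags behind, the sign of the net switching probability (which our Lemma 1 reproves with a bound), and the worst-case configurations in sections 5 and 7. Ruling out a switch by finding a state in which it can only do harm is an idea from Schlag (1998). Hedlund and Oyarzun (2018) show that imitation between types with different optimal actions is inefficient in a related model with comparison signals. Splitting an update into neutral copying and selection is standard for the biased voter model and in population genetics, see Swart (2017, chapter 1) and Krone and Neuhauser (1997). Lemma 1 uses the usual monotone coupling, see Lindvall (1992). None of our proofs relies on a result from these sources.

The paper proceeds as follows. Sections 2 and 3 define the model and the rules, and section 4 derives the dynamics. Sections 5, 6 and 7 each prove one of the three results. Section 8 concludes. The appendix shows that the restriction to rules for extreme payoffs cannot be dropped from the convergence result.

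## 2 Model setting

An infinite population consists of types $i\in\{1,2\}$ with shares $\lambda_i>0$, where $\lambda_1+\lambda_2=1$. We write $j$ for the type other than $i$, and $k$ for either type. Payoffs lie in a finite set $S$ with $\{0,1\}\subseteq S\subseteq[0,1]$.

A *decision problem* assigns a payoff distribution on $S$ to each type and each alternative in $\{T,B\}$. It has *full support* if all four distributions give positive probability to every element of $S$. For type $i$, let $\chi_i$ be the expected payoff of $T$, let $\mu_i$ be that of $B$, and put $\Delta_i=\chi_i-\mu_i$. Preferences are *aligned* if $\Delta_1\Delta_2>0$ and *opposed* if $\Delta_1\Delta_2<0$.

In each round every player takes an action $C$ and receives a payoff $x$. They also see the action $D$ and payoff $y$ of a randomly drawn player, whose type is hidden. All draws are independent.

The *state* is $w=(w_1,w_2)\in[0,1]^2$, where $w_i$ is the share of type $i$ that plays $B$. (This is $1-z_T^i$ in the thesis.) Everyone plays $T$ in the *$T$ corner* $w=(0,0)$, and everyone plays $B$ in the *$B$ corner* $w=(1,1)$. A prime marks the value of a variable in the next round, and a superscript $t$ its value in round $t$.

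## 3 Concepts

### 3.1 Behavioral rules

A *behavioral rule* maps each observation $(C,x,D,y)$ to a mixed action for the next round. All players follow the same rule. It is *imitating* if it only ever prescribes $C$ or $D$. The rule *Never Switch* always prescribes $C$.

For an imitating rule, let $s_T^{ik}$ be the probability that a $B$ player of type $i$ switches upon observing a $T$ player of type $k$, averaged over both payoffs. Define $s_B^{ik}$ in the same way with the alternatives exchanged.

A rule is *improving* if, in every decision problem and every state, it yields at least the average payoff of Never Switch in the next round. Requiring this for each type separately is more demanding, so our non-existence result covers that reading too. An improving rule is *strictly improving* if it is imitating and $s_T^{ii}-s_B^{ii}=\sigma\Delta_i$ for a switching rate $\sigma>0$. Never Switch has $\sigma=0$.

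### 3.2 Dominant rules for extreme payoffs

The convergence and regret results of Ertner (2022) concern the following class, described in sections 3.3 and 3.4 there. Its name reflects that its members are optimal when there is only one type.

**Definition 1.** *A 'homogeneously dominant rule for extreme payoffs' is an imitating rule that, whenever $D\ne C$, switches with probability*

$$f(x,y)=a\,xy+(1-x)y+d\,(1-x)(1-y),\tag{1}$$

*where $a,d\in[0,1]$ are fixed.*

The choice $(a,d)=(0,0)$ gives $f=(1-x)y$, the randomized Proportional Imitation Rule ρ-PIR. The choice $(a,d)=(0,1)$ gives $f=1-x$, the Proportional Reviewing Rule PRR. Their convex combinations are exactly the rules with $a=0$.

Since $f$ is affine in each argument and payoffs are independent,

$$s_T^{ik}=f(\mu_i,\chi_k),\qquad s_B^{ik}=f(\chi_i,\mu_k).\tag{2}$$

In particular, $s_T^{ii}-s_B^{ii}=\Delta_i$.

## 4 Population dynamics

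Under any behavioral rule, $w'$ is a polynomial function of $w$, because the probability of each observation is.

Under an imitating rule there are three ways to play $B$ next round. A player holds $B$ and sees $B$, holds $B$ and declines an observed $T$, or holds $T$ and adopts an observed $B$. Therefore

$$w_i'=\sum_k\lambda_k\Big[w_iw_k+w_i(1-w_k)(1-s_T^{ik})+(1-w_i)w_k\,s_B^{ik}\Big].\tag{3}$$

Collecting terms gives

$$w_i'=\sum_k\lambda_k\Big[(1-s_T^{ik})\,w_i+s_B^{ik}\,w_k+(s_T^{ik}-s_B^{ik})\,w_iw_k\Big].\tag{4}$$

The three coefficients in each bracket add up to one. When $s_T^{ik}\ge s_B^{ik}$, they can be read as the probabilities of keeping one's action, of copying the observed action, and of playing $T$ unless both players hold $B$.

## 5 Non-existence of strictly improving rules

In this section all behavioral rules are admitted.

**Proposition 1.** *Never Switch is the only improving rule, so no strictly improving rule exists. Moreover, in a decision problem with opposed preferences and full support, let $w^*$ be the state in which everyone plays their preferred alternative. Then no rule makes the population converge to $w^*$ from any other state.*

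*Proof.* Fix a problem with opposed preferences and full support. In state $w^*$ both alternatives are played, so every observation $(C,x,D,y)$ is made by a positive share of players. Under any rule other than Never Switch, a positive share therefore switches. Each of these players moves to a strictly worse alternative. Hence the rule is not improving, and $w^*$ is not a rest point.

The dynamics are continuous, so a trajectory can only converge to a rest point. Thus no such rule yields convergence to $w^*$. Under Never Switch the state is constant, so it does not approach $w^*$ from elsewhere either. $\square$

## 6 Convergence and stability

We now take preferences to be aligned. The rules (1) treat the alternatives symmetrically, so we may label the preferred one $T$. We first bound the last coefficient in (4).

**Lemma 1.** *If $\Delta_1,\Delta_2>0$, then every rule of the form (1) satisfies $s_T^{ik}-s_B^{ik}\ge\Delta_i\Delta_k$ for all $i,k$.*

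*Proof.* Let $U,V$ be independent and uniform on $[0,1]$. Since $f$ is affine in each argument, (2) gives

$$s_T^{ik}-s_B^{ik}=\mathbb E\Big[f(\mathbf 1_{U<\mu_i},\mathbf 1_{V<\chi_k})-f(\mathbf 1_{U<\chi_i},\mathbf 1_{V<\mu_k})\Big].$$

We have $f(1,0)=0$ and $f(0,1)=1$, and the other two corner values $a,d$ lie in between. So $f$ is non-increasing in $x$ and non-decreasing in $y$, and the expression in brackets is never negative. It equals $1$ when $\mu_i\le U<\chi_i$ and $\mu_k\le V<\chi_k$, which has probability $\Delta_i\Delta_k$. $\square$

Let $M=\max(w_1,w_2)$, and let $z=\sum_k\lambda_k(1-w_k)$ be the share of the whole population that plays $T$. Note that $z\ge1-M$, and that $z=0$ only in the $B$ corner.

**Proposition 2.** *Suppose that $\Delta_1,\Delta_2>0$ and that the players use a homogeneously dominant rule for extreme payoffs. With $\delta=\min(\Delta_1,\Delta_2)^2$,*

$$M^t\le(1-\delta^2z^0)^t\,M^0\qquad\text{for all }t\ge0.\tag{5}$$

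*In particular, the population converges to the $T$ corner from every state except the $B$ corner.*

*Proof.* By Lemma 1 the three coefficients in each bracket of (4) are non-negative, and the last is at least $\delta$. Using $w_i\le M$, $w_k\le M$ and $w_iw_k\le Mw_k$ in the three terms respectively, we get

$$w_i'\le M\sum_k\lambda_k\Big[1-(s_T^{ik}-s_B^{ik})(1-w_k)\Big]\le(1-\delta z)M.$$

This holds for both types, so

$$M^{t+1}\le(1-\delta z^t)\,M^t.\tag{6}$$

Thus $M^t$ never increases, and for $t\ge1$ we have $z^t\ge1-M^t\ge1-M^1\ge\delta z^0$. The bound $z^t\ge\delta z^0$ also holds for $t=0$, as $\delta\le1$. Inserting it into (6) gives (5). $\square$

This also settles stability and stationarity under aligned preferences. Since $M$ is the distance to the $T$ corner in the maximum norm, (5) shows that this corner is asymptotically stable. The $T$ and $B$ corners are rest points by (4). There is no other, because every other state converges to the $T$ corner. This recovers Proposition 3 of the thesis.

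## 7 Optimal rules

We again allow arbitrary preferences. Following Ertner (2022), the *regret to the next round* of type $i$ is the fall in its expected payoff, if there is one:

$$r_i=\max\{0,\,(w_i'-w_i)\Delta_i\}.$$

**Proposition 3.** *Under the rule (1), the maximum of $r_i$ over all decision problems and states is $(1-\lambda_i)R(a)$, where*

$$R(a)=\max_{0\le p\le1}\big[p(1-p)+ap^2\big].$$

*The supremum over the type shares as well is therefore $R(a)$. In both senses, the homogeneously dominant rules for extreme payoffs that minimize maximum regret are exactly the convex combinations of ρ-PIR and PRR, for which $R=1/4$.*

*Proof.* Regret is zero if $\Delta_i=0$, so by symmetry we may assume $\Delta_i>0$. Subtracting $w_i$ in (3) gives

$$w_i'-w_i=-\lambda_iw_i(1-w_i)\Delta_i+\lambda_j\Big[(1-w_i)w_j\,s_B^{ij}-w_i(1-w_j)\,s_T^{ij}\Big]\le\lambda_js_B^{ij}.$$

Since $s_B^{ij}=f(\chi_i,\mu_j)\le f(\chi_i,1)=1-\chi_i+a\chi_i$ and $\Delta_i\le\chi_i$, we obtain

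$$r_i\le\lambda_j\big[\chi_i(1-\chi_i)+a\chi_i^2\big].$$

For every $\chi_i$, equality holds at $w_i=\mu_i=0$ and $w_j=\mu_j=1$. This proves the formula. Finally, $R(0)=1/4$, while $p=1/2$ shows that $R(a)\ge(1+a)/4$. Hence the minimizers are exactly the rules with $a=0$. $\square$

If only problems with full support are admitted, the same values hold as suprema, by continuity.

Explicitly, $R(a)=1/(4(1-a))$ for $a\le1/2$, and $R(a)=a$ for $a\ge1/2$. Appendix A.4 of the thesis uses the first expression throughout, although the corresponding maximizer $p=1/(2(1-a))$ is infeasible for $a>1/2$. This correction does not change the set of optimal rules.

## 8 Conclusion

We have proved the three main results of Ertner (2022) directly from the definition of the model. Under opposed preferences and full support, any switching at all disturbs the optimal state. Under aligned preferences, the rules (1) act as a mixture of keeping, copying and taking the better action, so the worse alternative dies out geometrically. Their worst-case regret depends on the rule only through the probability $a$ of switching when both players have received the highest payoff.

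The proof of Proposition 2 applies unchanged to any finite number of types with aligned preferences, with the maximum and minimum taken over all types. We have not determined where the population converges under opposed preferences, a question that the thesis explores by simulation.

## A Appendix

### A.1 The restriction to rules for extreme payoffs

The thesis confines itself to rules for extreme payoffs from its section 3.3 onwards, and Proposition 2 keeps this assumption. The following example, which is not needed for the proofs above, shows that it cannot be dropped.

Consider the original Proportional Imitation Rule of Schlag (1998). It switches with probability $\max(0,y-x)$ and is dominant when there is one type. Let $\lambda_1=\lambda_2=1/2$. Type 1 receives $0.65$ from $T$ and $0.6$ from $B$. Type 2 receives $0.45$ from $T$, and from $B$ it receives $1$ with probability $0.4$ and $0$ otherwise.

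Both types prefer $T$, with $s_T^{ii}-s_B^{ii}=\Delta_i=0.05$. Across types,

$$s_T^{12}=0,\qquad s_B^{12}=0.14,\qquad s_T^{21}=0.39,\qquad s_B^{21}=0.15.$$

The Jacobian of (3) at the $B$ corner has diagonal entries $1+\lambda_i\Delta_i-\lambda_js_B^{ij}$ and off-diagonal entries $\lambda_js_T^{ij}$, so it equals

$$\begin{pmatrix}0.955&0\\0.195&0.95\end{pmatrix}.$$

Both eigenvalues lie in $(0,1)$. A population that starts close enough to the $B$ corner therefore converges to it, although everyone prefers $T$.
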